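# UNIVERSALITY THEOREMS FOR POLYHEDRAL DISCRETE INCLUSIONS WITH END POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider time-invariant discrete inclusions whose graph is one convex rational polyhedron, with an unrestricted number of steps. For bounded values, a rational polytope of initial states and a rational polyhedral target, the rational linear images of the sets of admissible end points are exactly the unions of computable sequences of rational polytopes. Independent triple integrators with an affine target already produce all of them. For bounded graphs, the rational sections of viability kernels are exactly the effectively closed compact convex sets. We also determine, up to closure, the rational linear images of the reachable cones of Lipschitz rational polyhedral convex processes. For each $m$, a single viability kernel has a translate of every compact convex subset of $[-1,1]^m$ among its faces.

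**Keywords:** discrete inclusion, end point constraint, reachable set, viability kernel, convex process.

**2020 Mathematics Subject Classification:** 93B03, 49J53, 52A20, 03D80.

## 1. Introduction

Let a cost $g(x_N)$ be minimized subject to the discrete inclusion

$$x_i\in F(x_{i-1}),\quad i=1,\ldots,N,\qquad x_0\in X_0, \tag{1.1}$$

and the end point constraint

$$x_N\in X. \tag{1.2}$$

Here $F:\mathbf R^n\to\mathcal P(\mathbf R^n)$, $X_0,X\subset\mathbf R^n$, and the number of steps $N\ge1$ is free.

For fixed $N$, Cernea [3] studied first and second-order conditions by minimizing $g$ on the intersection of the target with the reachable set. Three sets govern that approach. The first is the intersection itself. The second is the reachable cone of a linearization by convex processes. The third is the cone of terminal values of the adjoint inclusion, which enters the constraint qualification.

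We ask what these sets can be for the simplest data, when the graph of $F$ is one convex rational polyhedron. For fixed $N$ they are polyhedra. For free $N$ one might still hope for some regularity on which optimality conditions could rest. We show that, for their rational images and sections, the only restrictions are the evident ones of computability and convexity.

1. Let $F$ have bounded values, $X_0$ be a rational polytope and $X$ a rational polyhedron. The rational linear images of the sets of admissible end points are exactly the unions of computable sequences of rational polytopes. All of them come from independent triple integrators with controls in $[0,1]$, coupled only through linear equations in (1.2) (Theorem 3.2).
2. Let the graph of $F$ be bounded. The rational sections of viability kernels are exactly the effectively closed compact convex sets. Each such subset of $\mathbf R^m$ occurs as a face in dimension $m+n_0$, where $n_0$ is an absolute constant (Theorem 3.4).
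3. Let $F$ be a Lipschitz convex process. The closures of the rational linear images of the cones reachable from the origin are exactly the closed convex cones generated by computable sequences of rational vectors. Their duals are the corresponding cones of multipliers (Theorem 3.5).

Theorem 3.6 gives two consequences whose statements do not involve computability.

The closest earlier work we know is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [5]. For linear systems with a polytope of controls, they exhibit reachable sets with infinitely many faces. They also show that point-to-point reachability is at least as hard as the positivity problem for linear recurrences. Their undecidability theorem needs nonconvex control sets. Villanueva and Houska [13] show that computing a maximal controlled invariant set is coNP-hard. On the positive side, controllability of convex processes has spectral tests under suitable domain conditions ([1, 4]), and emptiness of the viability kernel of a rational polyhedral inclusion is decidable ([14, 15]). We know of no earlier description of the classes of sets above. A theorem of the same type as our second one, for entropy and rank cones, appears in [16].

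Both of our constructions use the classical fact that optimality in a linear program can be imposed by linear constraints on a primal and a dual solution. Reading an integer and its square from the moments of a sequence goes back to Narendran [10], whose sequences are integer-valued. Our controls are real, so integrality has to be forced by convex constraints. The simulation of machines by piecewise affine maps is known from [7, 11]. Heavy discounting was used to prescribe optimal dynamics by Boldrin and Montrucchio [2], with nonlinear payoffs. A convex set having all compact convex subsets of a ball as sections was found by Grząślewicz [6].

Section 2 collects the definitions and auxiliary facts. The characterizations are proved in Section 3.

## 2. Preliminaries

We put $\mathbf N=\{0,1,\ldots\}$ and $\mathbf 1=(1,\ldots,1)$. Inequalities between vectors and the positive part $[z]_+$ are taken componentwise. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, and $\|\cdot\|_1$ for the sum norm.

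A *rational polyhedron* is the solution set, possibly empty, of finitely many nonstrict linear inequalities with rational coefficients. A bounded one is a *rational polytope*. A *face* of a convex set $K$ is a convex subset which contains both ends of every segment of $K$ whose midpoint it contains. A face of a face is a face.

We call $F$ *polyhedral* if its graph is a rational polyhedron. Let $R_F^N$ be the set of end points of the solutions of (1.1), and let

$$R_F=\bigcup_{N\ge1}R_F^N.$$

The *viability kernel* $V_F$ is the set of all $x_0\in\mathbf R^n$ from which an infinite solution of $x_i\in F(x_{i-1})$ starts.

A *convex process* is a set-valued map $A$ whose graph is a convex cone. For a process we always take $X_0=\{0\}$. Then the sets $R_A^N$ increase with $N$, and $R_A$ is a convex cone. As in [3], we put

$$K^+=\{p;\ \langle p,v\rangle\ge0\ \ \forall v\in K\},$$

$$A^*(p)=\{q;\ \langle q,v\rangle\le\langle p,v'\rangle\ \ \forall (v,v')\in graph\,A\}.$$

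A sequence of rational vectors or polyhedra is *computable* if an algorithm produces its $j$-th term from $j$.

**Definition 2.1.** (a) A set $S\subset\mathbf R^m$ is *enumerable* if it is the union of a computable sequence of rational polytopes.

(b) A compact convex set is *effectively closed* if it is the intersection of a computable sequence of rational polyhedra.

(c) A closed convex cone is *effectively generated* if it is the closed convex conic hull of a computable sequence of rational vectors.

We use two facts from computability theory. The first is the Davis–Putnam–Robinson–Matiyasevich theorem, applied to a universal computably enumerable set.

**Theorem 2.2** ([8]). *For each $h$ there are $\kappa\ge h$ and a polynomial $D(\iota,b_1,\ldots,b_\kappa)$ with integer coefficients such that every computably enumerable subset of $\mathbf N^h$ equals, for some $\iota\in\mathbf N$,*

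$$\{(b_1,\ldots,b_h);\ \exists\, b_{h+1},\ldots,b_\kappa\in\mathbf N:\ D(\iota,b_1,\ldots,b_\kappa)=0\}.$$

A *counter machine* has finitely many counters with values in $\mathbf N$ and finitely many instructions. Each instruction $q$ refers to one counter $j(q)$ and is of one of two types:

- increase the counter by one and go to $q'$;
- if the counter is zero go to $q'$, otherwise decrease it by one and go to $q''$.

We attach to each instruction a label from $\{0,\ldots,6\}$. The machine runs forever, and it *prints* the nonzero labels of the instructions that it executes.

**Theorem 2.3** ([9]). *There is one counter machine with the following property. For every computable infinite word over $\{1,\ldots,6\}$ there is $\iota\in\mathbf N$ such that the machine, started at its first instruction with counters $(\iota,0,\ldots,0)$, prints this word.*

This is the existence of a universal counter machine. The machine computes the letters one after another by instructions labelled $0$. After each computation it passes through a dummy instruction bearing the letter found.

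The first lemma gives the necessity parts of our theorems.

**Lemma 2.4.** *Let $F$ be polyhedral and let $\pi:\mathbf R^n\to\mathbf R^m$ be a rational linear map.*

(a) *If $F$ has bounded values, $X_0$ is a rational polytope and $X$ is a rational polyhedron, then $\pi(R_F\cap X)$ is enumerable.*

(b) *If $graph\,F$ is bounded, $m\le n$ and $e\in\mathbf Q^{n-m}$, then $\{y;\ (y,e)\in V_F\}$ is compact, convex and effectively closed.*

(c) *If $F$ is a convex process, then $cl\,\pi(R_F)$ is effectively generated.*

**Proof.** Projections of rational polyhedra are computable by Fourier–Motzkin elimination. In (a), the graph of $F$ contains no vertical ray, so $F$ maps polytopes to polytopes. Hence $\pi(R_F^N\cap X)$ is a computable sequence of rational polytopes.

In (b), the initial points of solutions of length $N$ form a computable sequence of rational polytopes. By compactness, their intersection is $V_F$. In (c), one lists generators of the cones $\pi(R_F^N)$. ∎

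The next lemma is a version, for free $N$, of the duality in [12] and [3, Lemma 2.6].

**Lemma 2.5.** *If $A$ is a Lipschitz polyhedral convex process, then $(R_A)^+=V_{A^*}$.*

**Proof.** Let $K$ be a polyhedral cone. We have $p\in(A(K))^+$ if and only if $(0,p)$ belongs to

$$\big(graph\,A\cap(K\times\mathbf R^n)\big)^+=(graph\,A)^++(K^+\times\{0\}).$$

This means that $A^*(p)\cap K^+\ne\emptyset$. By induction from $K=\{0\}$, the cone $(R_A^N)^+$ consists of the points from which $A^*$ has a solution of length $N$.

Since $A$ is Lipschitz and $0\in A(0)$, all values of $A$ are nonempty. Taking for $v$ the unit vectors and their opposites in the definition of $A^*$, we find $L$ such that $\|q\|\le L\|p\|$ whenever $q\in A^*(p)$. A diagonal argument now shows that a point with solutions of all lengths belongs to $V_{A^*}$. ∎

Finally, we write the machine of Theorem 2.3 as a recursion, in the spirit of [7, 11].

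**Lemma 2.6.** *There are an integer $d$ and rational linear forms $o,\chi_0,\ldots,\chi_6$ on $\mathbf R^d$ with the following property. For every computable infinite word over $\{1,\ldots,6\}$ there are a rational matrix $M$ and a rational vector $b$ such that the sequence*

$$\bar z_0=0,\qquad \bar z_i=[M\bar z_{i-1}+b]_+ \tag{2.1}$$

*stays in $[0,1]^d$ and, for each $i\ge1$:*

(i) $o(\bar z_i)=1$;

(ii) *one of the numbers $\chi_l(\bar z_i)$, say that with $l=l_i$, equals $1$, and the others equal $0$.*

*The sequence $l_1,l_2,\ldots$, with its zeros deleted, is the given word.*

**Proof.** Run the machine of Theorem 2.3. Suppose that after $i$ steps its counters are $c_1,\ldots,c_\nu$. Put $w_i^q=(1,2^{-c_1},\ldots,2^{-c_\nu})$ for the current instruction $q$, and $w_i^q=0$ for every other $q$. Denote the entries of such a vector $w$ by $w(0),\ldots,w(\nu)$.

Define $\bar z_i=(o_i,(u_i^q)_q,(v_i^q)_q)$ by $\bar z_0=0$ and

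$$o_{i+1}=1,\qquad u_{i+1}^q=[w_i^q]_+,\qquad v_{i+1}^q=\big[w_i^q-2\big(w_i^q(0)-w_i^q(j(q))\big)\mathbf 1\big]_+ .$$

Thus $u_{i+1}^q=w_i^q$. Also, $v_{i+1}^q=w_i^q$ if $q$ is current and its counter is zero, and $v_{i+1}^q=0$ otherwise.

The vector $w_i^q$ is the sum of $(1-o_i)w_0^q$ and of the following terms:

- for each increasing instruction $\tilde q$ leading to $q$, the vector $u_i^{\tilde q}$ with its entry $j(\tilde q)$ halved;
- for each test $\tilde q$ whose zero branch leads to $q$, the vector $v_i^{\tilde q}$;
- for each test $\tilde q$ whose other branch leads to $q$, the vector $u_i^{\tilde q}-v_i^{\tilde q}$ with its entry $j(\tilde q)$ doubled.

So $w_i^q$ is a rational affine function of $\bar z_i$, the same for all $i\ge0$. This gives (2.1). Let $o$ be the first coordinate, and let $\chi_l$ be the sum of $u^q(0)$ over the instructions $q$ labelled $l$. ∎

## 3. The main results

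We begin with the admissible end points. The *triple integrator* is the inclusion

$$\xi_i\in J\xi_{i-1}+[0,1]\times\{(0,0)\},\qquad J(\xi^0,\xi^1,\xi^2)=(\xi^0,\ \xi^0+\xi^1,\ \xi^1+\xi^2).$$

Let $\Gamma_k$ be the set-valued map on $\mathbf R^{3k}$ given by $k$ independent copies of it. This map is polyhedral and Lipschitz, with compact convex values. Its initial set will always be $X_0=\{(1,0,\ldots,0)\}$.

We have $J^t(1,0,0)=(1,t,\binom t2)$. We always require that the first coordinate of $x_N$ equal $1$. The controls of the first integrator then vanish, and it ends at $(1,N,\binom N2)$.

For any other integrator, let $\mu_t\in[0,1]$ be its control at step $N-t$, where $0\le t<N$. For a polynomial $P$ put

$$\mu[P]=\sum_{t=0}^{N-1}P(t)\mu_t .$$

This integrator ends at $(\mu[1],\mu[t],\mu[\binom t2])$.

A *quantity* is a rational linear combination of $1,N,N^2$ and of the moments $\mu[1],\mu[t],\mu[t^2]$ of these integrators. Every quantity is a rational linear form in $x_N$. A *system* consists of finitely many integrators and finitely many equations between quantities. Its solutions of any length that satisfy the equations are called *admissible*.

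An *extension* of a system is obtained by adding integrators and equations. Its admissible solutions restrict to admissible solutions of the original system. We identify an expression with a quantity if the two agree on all admissible solutions.

A function $a=a(N)\in\{0,\ldots,N-1\}$ is *available* if both $a$ and $a^2$ are quantities. For example, $N-1$ is available.

**Lemma 3.1.** *Let $a$ be available in a system and let $\theta$ be a quantity. Each of the following holds for a suitable extension.*

(a) *An admissible solution extends if and only if $0\le\theta\le1$, and $a\theta$, $a^2\theta$ are quantities.*

(b) *An admissible solution extends if and only if $0\le\theta\le N^2$, and $\theta/N^2$ is a quantity.*

(c) *Every admissible solution extends, and $\lfloor\sqrt a\rfloor$ is available.*

**Proof.** (a) Add two integrators with controls $\mu,\nu$ and the equations

$$(\mu+\nu)[1]=1,\quad(\mu+\nu)[t]=a,\quad(\mu+\nu)[t^2]=a^2,\quad\mu[1]=\theta .$$

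They imply $(\mu+\nu)[(t-a)^2]=0$. So they hold exactly when $\mu_a=\theta$, $\nu_a=1-\theta$ and all other new controls vanish. In that case $\mu[t]=a\theta$ and $\mu[t^2]=a^2\theta$.

(b) Add an integrator with controls $\mu$ and put $\eta=\mu[1]$. Apply (a) to $N-1$ and $\eta$. Then $\eta$ ranges over $[0,1]$, and

$$N^2\eta=(N-1)^2\eta+2(N-1)\eta+\eta$$

is a quantity. Add the equation $N^2\eta=\theta$.

(c) Put $r=a+\frac12$ and $c=\lfloor\sqrt a\rfloor$. Then $c^2<r<(c+1)^2$ and $c\le N-1$. Add two integrators with controls $\mu,\nu$, and consider the conditions

$$\nu[2t+1]=r,\qquad \mu[(t+1)^2]+\nu[t(2t+1)]=r\,\mu[1]. \tag{3.1}$$

The first is an equation between quantities. To impose the second, divide its left side and $\mu[1]$ by $N^2$, using (b). Then multiply $\mu[1]/N^2$ by $r$, using (a), and equate the results. Besides (3.1), this requires only that the two divided quantities lie in $[0,N^2]$.

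Let $\bar\mu_t=\bar\nu_t=1$ for $t<c$, let $\bar\nu_c=(r-c^2)/(2c+1)\in(0,1)$, and let all other values be zero. Then $\bar\nu[2t+1]=r$, $\bar\mu[1]=c$ and

$$\bar\mu[(t+1)^2]+\bar\nu[t(2t+1)]=\sum_{t<c}(3t^2+3t+1)+c(r-c^2)=rc\le N^2 .$$

Hence every admissible solution extends.

If $(\mu,\nu)$ is any solution of (3.1), subtraction gives

$$\sum_t\big((t+1)^2-r\big)(\mu_t-\bar\mu_t)+\sum_t(t-c)(2t+1)(\nu_t-\bar\nu_t)=0 .$$

Every term is nonnegative, because the controls lie in $[0,1]$. No coefficient in the first sum vanishes, so $\mu=\bar\mu$. Therefore $\mu[1]=c$ and $\mu[2t+1]=c^2$. ∎

**Theorem 3.2.** *For every $m$ there is $k$ such that the following are equivalent for a set $S\subset\mathbf R^m$.*

(i) *$S$ is enumerable.*

(ii) *$S=\pi(R_F\cap X)$ for a polyhedral map $F$ with bounded values, a rational polytope $X_0$, a rational polyhedron $X$ and a rational linear map $\pi$.*

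(iii) *$S=\pi(R_{\Gamma_k}\cap X)$ for a set $X\subset\mathbf R^{3k}$ defined by rational linear equations and a rational linear map $\pi$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.4.

Let $S$ be the union of a computable sequence of rational polytopes. Put $h=1+2m(m+1)$. We regard an element of $\mathbf N^h$ as a number $q$ together with vectors $v_l,w_l\in\mathbf N^m$, $l=0,\ldots,m$. It codes the points $(v_l-w_l)/(q+1)$.

Let $E$ be the set of codes whose $m+1$ points lie in a common polytope of the sequence. The set $E$ is computably enumerable. By Carathéodory's theorem, $S$ is the union of the convex hulls of the tuples coded by $E$. Take $\kappa$, $D$ and $\iota$ for $E$ from Theorem 2.2.

Define functions of $N$ by

$$a_0=N-1,\qquad a_j=\lfloor\sqrt{a_{j-1}}\rfloor,\qquad b_j=a_{j-1}-a_j^2,\qquad j=1,\ldots,\kappa .$$

Every $b\in\mathbf N^\kappa$ occurs in this way for arbitrarily large $N$. Indeed, choose any $a_\kappa\ge\max_j b_j$, and put $a_{j-1}=a_j^2+b_j$ and $N=a_0+1$. Then $a_j\ge b_j$, so $a_j^2\le a_{j-1}<(a_j+1)^2$.

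We build a system in three stages. First, by Lemma 3.1(c), we make $a_0,\ldots,a_\kappa$ available. This system has admissible solutions of every length. By Lemma 3.1(a), we can now multiply by $b_j$ any quantity lying in $[0,1]$.

Second, we form $1/N^2$ by Lemma 3.1(b). Successive multiplications give the quantities $b^\alpha/N^2$ for all monomials $b^\alpha$ of degree at most $\deg D$. These extensions exclude no $N$ for which all these monomials are at most $N^2$. We add the equation

$$D(\iota,b_1,\ldots,b_\kappa)/N^2=0, \tag{3.2}$$

which is linear in the quantities just formed.

Third, we add integrators with controls $\mu^0,\ldots,\mu^m$ and put $\theta_l=\mu^l[1]$. We form all products $b_j\theta_l$, which restricts each $\theta_l$ to $[0,1]$. Reading $(b_1,\ldots,b_h)$ as $(q,v_l,w_l)$, we add the equation

$$\sum_{l=0}^m(q+1)\theta_l=1 \tag{3.3}$$

and define

$$\pi(x_N)=\sum_{l=0}^m\theta_l(v_l-w_l).$$

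The coordinates of this vector are quantities, so $\pi$ is a rational linear map. Let $X$ be given by all the equations of the system, including the one on the first coordinate. The number $k$ of integrators depends only on $m$.

On an admissible solution, (3.2) shows that $(b_1,\ldots,b_h)\in E$. By (3.3), $\pi(x_N)$ is a convex combination of the coded points, so $\pi(x_N)\in S$.

Conversely, let $y\in S$. Write $y$ as a convex combination, with weights $\lambda_l$, of points coded by an element of $E$. Complete this code to a zero $b$ of $D(\iota,\cdot)$. Choose $N$ which produces $b$ and is so large that all the monomials are at most $N^2$. With $\theta_l=\lambda_l/(q+1)$ we obtain an admissible solution for which $\pi(x_N)=y$. ∎

The sets in Theorem 3.2 need not be convex, because solutions of different lengths cannot be averaged. Infinite solutions can always be averaged, and viability kernels require another method. We show next that an inclusion with convex graph can force the nonlinear recursion (2.1).

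**Theorem 3.3.** *Let $M$ and $b$ be rational, and suppose that the sequence (2.1) stays in $[0,1]^d$. There is a polyhedral map $G$ with bounded graph, acting on the triples $\zeta=(z,p,r)\in\mathbf R^d\times\mathbf R^d\times\mathbf R$, such that:*

(i) *the origin is an extreme point of $V_G$;*

(ii) *every infinite solution starting at the origin satisfies $z_i=\bar z_i$ for all $i$.*

**Proof.** Choose a rational $\beta\in(0,\frac12]$ with $\beta\|M^T\|\le\frac14$, and put $\rho=2(d+2\|b\|_1)$. Let $(z',p',r')\in G(z,p,r)$ mean that both triples lie in $[0,1]^d\times[0,2]^d\times[-\rho,\rho]$ and

$$z'\ge Mz+b,\qquad p\le\mathbf 1+\beta M^Tp',\qquad r=\langle\mathbf 1,z'\rangle-\langle b,p'\rangle+\beta r'. \tag{3.4}$$

Take any infinite solution. For $i\ge1$ the vectors

$$s_i=z_i-Mz_{i-1}-b,\qquad q_i=\mathbf 1+\beta M^Tp_{i+1}-p_i$$

are nonnegative, and $p_i+q_i\ge\frac12\mathbf 1$. Put

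$$\gamma_i=\langle p_i,s_i\rangle+\langle q_i,z_i\rangle\ge0,\qquad \Phi_i=r_i-\langle p_{i+1},Mz_i\rangle .$$

By (3.4),

$$\gamma_i=\langle\mathbf 1,z_i\rangle-\langle b,p_i\rangle-\langle p_i,Mz_{i-1}\rangle+\beta\langle p_{i+1},Mz_i\rangle=\Phi_{i-1}-\beta\Phi_i .$$

The sequence $\Phi_i$ is bounded. Hence

$$z_0=0\quad\Longrightarrow\quad r_0=\sum_{i\ge1}\beta^{i-1}\gamma_i\ge0 . \tag{3.5}$$

If the solution starts at the origin, then every $\gamma_i$ vanishes. Since $p_i+q_i$ is positive, in each coordinate one of $s_i$, $z_i$ is zero. This says that $z_i=[Mz_{i-1}+b]_+$, and (ii) follows.

We now construct a solution starting at the origin. Let $D_i$ be the diagonal matrix with entry $1$ where $\bar z_i$ is positive and $0$ elsewhere. The map

$$(p_i)_{i\ge1}\longmapsto\big(D_i(\mathbf 1+\beta M^Tp_{i+1})\big)_{i\ge1}$$

sends the space of sequences in $[0,2]^d$ into itself, and it is a contraction in the supremum metric. Take its fixed point, and put $p_0=0$, $z_i=\bar z_i$ and

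$$r_i=\sum_{j>i}\beta^{j-i-1}\big(\langle\mathbf 1,z_j\rangle-\langle b,p_j\rangle\big).$$

Then $|r_i|\le\rho$ and (3.4) holds at every step. In a coordinate where $z_i$ is positive, both $s_i$ and $q_i$ vanish. In a coordinate where $z_i$ is zero, $p_i$ vanishes. So $\gamma_i=0$ for all $i$, and (3.5) gives $r_0=0$. Thus $0\in V_G$.

Finally, suppose that the origin is the midpoint of two points of $V_G$. Both have $z=p=0$, because these variables are nonnegative. By (3.5), both have $r\ge0$, hence $r=0$. This proves (i). ∎

**Theorem 3.4.** *There is an absolute constant $n_0$ such that, with $e=(0,\ldots,0,1)\in\mathbf R^{n_0}$, the following are equivalent for every $m\ge1$ and every set $C\subset\mathbf R^m$.*

(i) *$C$ is compact, convex and effectively closed.*

(ii) *$C=\{y;\ (y,e')\in V_F\}$ for a polyhedral map $F$ with bounded graph and a rational vector $e'$.*

(iii) *There is a map $F$ on $\mathbf R^{m+n_0}$, whose graph is a rational polytope symmetric about the origin and with nonempty interior, such that $C=\{y;\ (y,e)\in V_F\}$ and $C\times\{e\}$ is a face of $V_F$.*

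**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.4.

Assume (i). Choose an integer $\varrho\ge1$ with $C\subset[-\varrho,\varrho]^m$, and put $\Sigma=2(m+1)\varrho$. The set $C$ is defined by a computable infinite sequence of inequalities

$$\alpha_0+\alpha_1y_1+\ldots+\alpha_my_m\le0 \tag{3.6}$$

with integer coefficients.

We use seven operations on pairs $(y,\sigma)\in\mathbf R^m\times\mathbf R$. A variable which is not mentioned stays unchanged.

| Label | Operation |
|---|---|
| 0 | do nothing |
| 1 | replace $y$ by $(y_2,\ldots,y_m,-y_1)$ |
| 2 | replace $\sigma$ by $\sigma+y_1$ |
| 3 | replace $\sigma$ by $\sigma+1$ |
| 4 | replace $\sigma$ by $\sigma-1$ |
| 5 | replace $\sigma$ by $\sigma/2$ |
| 6 | require $\sigma\le0$, then replace $\sigma$ by $0$ |

Each inequality (3.6) is tested by a finite word. Write $\alpha_j=\sum_{h=0}^{H-1}\varepsilon_{jh}2^h$ with $\varepsilon_{jh}\in\{-1,0,1\}$. During $2m$ applications of operation 1, the first coordinate runs through $y_1,\ldots,y_m,-y_1,\ldots,-y_m$, and $y$ returns to its initial value. Insert operation 2 at the places prescribed by $\varepsilon_{1h},\ldots,\varepsilon_{mh}$. Then apply operation 3 if $\varepsilon_{0h}=1$ or operation 4 if $\varepsilon_{0h}=-1$, and finish with operation 5. This round has the effect

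$$\sigma\longmapsto\tfrac12\Big(\sigma+\varepsilon_{0h}+\sum_{j=1}^m\varepsilon_{jh}y_j\Big).$$

Starting from $\sigma=0$, the rounds $h=0,\ldots,H-1$ produce $2^{-H}$ times the left side of (3.6). Operation 6 then tests the inequality and restores $\sigma=0$. If $\|y\|\le\varrho$, then $|\sigma|\le\Sigma/2$ at the beginning of each round, and $|\sigma|\le\Sigma$ throughout.

The concatenation of these words is a computable infinite word. Apply Lemma 2.6 to it, and let $G$ be given by Theorem 3.3.

Operation $l$ is described by finitely many rational affine inequalities $f_{lj}(y,\sigma,y',\sigma')\le0$ between the old and the new values. Let $\Lambda$ be a positive integer bounding all the $f_{lj}$ on the box $\|y\|,\|y'\|\le\varrho$, $|\sigma|,|\sigma'|\le\Sigma$. Define $(y',\sigma',\zeta')\in F_0(y,\sigma,\zeta)$ by

$$\begin{gathered}\zeta'\in G(\zeta),\qquad\|y\|,\|y'\|\le\varrho,\qquad|\sigma|,|\sigma'|\le\Sigma,\qquad|\sigma|\le\Sigma\,o(z),\\ f_{lj}(y,\sigma,y',\sigma')\le\Lambda\,(1-\chi_l(z'))\quad\text{for all }l,j.\end{gathered} \tag{3.7}$$

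The graph $P$ of $F_0$ is a rational polytope.

An infinite solution starting at $(y,0,0)$ has $z_i=\bar z_i$, by Theorem 3.3. So at step $i$ the last line of (3.7) imposes operation $l_i$, and its other inequalities are redundant. Every inequality (3.6) is eventually tested, whence $y\in C$.

Conversely, let $y\in C$. Take an infinite solution of $G$ starting at the origin, and apply the operations $l_1,l_2,\ldots$ to $(y,0)$. All the conditions (3.7) hold. Since $\zeta=0$ forces $\sigma=0$ in (3.7), we have proved

$$V_{F_0}\cap\{\zeta=0\}=C\times\{(0,0)\}. \tag{3.8}$$

The projection onto $\zeta$ maps $V_{F_0}$ into $V_G$, and the origin is an extreme point of $V_G$. So the set (3.8) is a face of $V_{F_0}$.

It remains to symmetrize. Add a last coordinate $s$, so that the dimension becomes $n=m+n_0$ with $n_0=2d+3$. Put

$$P_1=\{((x,1),(x',1));\ (x,x')\in P\},\qquad graph\,F=co\big(P_1\cup(-P_1)\cup[-\tfrac12,\tfrac12]^{2n}\big).$$

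On this graph the coordinate $s$ of the first component is at most $1$, with equality only on $P_1$. Therefore $V_F\cap\{s=1\}=V_{F_0}\times\{1\}$, and this set is a face of $V_F$. Together with (3.8), this proves (iii). ∎

By duality we obtain the corresponding result for linearized inclusions.

**Theorem 3.5.** *A closed convex cone $K\subset\mathbf R^m$ is effectively generated if and only if*

$$K=cl\,\pi(R_A)$$

*for a Lipschitz polyhedral convex process $A$ on some $\mathbf R^n$ and a rational linear map $\pi$. One may take $n\le m+n_0$. For any such $A$ and $\pi$,*

$$K^+=\{y;\ \pi^Ty\in V_{A^*}\}. \tag{3.9}$$

**Proof.** A cone of this form is effectively generated by Lemma 2.4, and (3.9) follows from Lemma 2.5.

Let $K$ be effectively generated. Its linear span is a rational subspace. Choosing rational coordinates there, we may assume that the span is $\mathbf R^m$. If $m\le1$, then $K$ is a rational polyhedral cone and we take $A(v)\equiv K$. Otherwise we choose the coordinates so that $(0,\ldots,0,1)$ is an interior point of $K$. Then

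$$C=\{y\in\mathbf R^{m-1};\ (y,1)\in K^+\}$$

is compact, convex and effectively closed, and

$$K^+=\{0\}\cup\{s(y,1);\ s>0,\ y\in C\}.$$

Let $F_0$, $P$ and $P_1$ be constructed for $C$ as in the proof of Theorem 3.4. Define

$$A(v)=\{v';\ \langle(x',1),v\rangle\le\langle(x,1),v'\rangle\quad\forall(x,x')\in P\}.$$

It suffices to use the vertices of $P$, so $A$ is a polyhedral convex process. Let $L$ bound $\|(x',1)\|_1$ on $P$. If $v'\in A(v)$, then

$$v'+L\|v-\tilde v\|\,(0,\ldots,0,1)\in A(\tilde v)$$

for every $\tilde v$. Thus $A$ is Lipschitz.

By Farkas' lemma, $graph\,A^*$ is the cone generated by $P_1$. Hence

$$V_{A^*}=\{0\}\cup\{s(x,1);\ s>0,\ x\in V_{F_0}\}.$$

Put $\pi(y,\sigma,\zeta,s)=(y,s)$. Lemma 2.5 and (3.8) give

$$(\pi(R_A))^+=\{(y,s);\ (y,0,0,s)\in V_{A^*}\}=K^+ .$$

The bipolar theorem yields $cl\,\pi(R_A)=K$. ∎

In our last theorem the inclusion is fixed and rational, while the section depends on a real parameter. The restriction to computable sets then disappears.

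**Theorem 3.6.** *Let $m\ge1$.*

(a) *There are $k$, a rational affine subspace $X\subset\mathbf R^{3k}$ and rational linear maps $\pi:\mathbf R^{3k}\to\mathbf R^m$, $\ell:\mathbf R^{3k}\to\mathbf R$ such that every union of rational polytopes in $\mathbf R^m$ equals*

$$\pi\big(R_{\Gamma_k}\cap\{x\in X;\ \ell(x)=\tau\}\big)$$

*for some $\tau\in[0,1]$. In particular, this holds for every open subset of $\mathbf R^m$ and every subset of $\mathbf Q^m$.*

(b) *There is a map $F$ on $\mathbf R^{m+2+n_0}$, whose graph is a rational polytope symmetric about the origin and with nonempty interior, such that every nonempty compact convex subset of $[-1,1]^m$ has a translate which is a face of $V_F$.*

**Proof.** Let $P_1,P_2,\ldots$ now be a computable list of all rational polytopes in $\mathbf R^m$. For a sequence $\omega=(\omega_j)_{j\ge1}$ of zeros and ones, put $\tau_\omega=\sum_j2\omega_j3^{-j}$. We extend words of length $j$ by zeros and associate with them the intervals $[\tau_\omega,\tau_\omega+3^{-j}]$. For fixed $j$ these intervals are disjoint.

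(a) Let $I_j$ be the union of the intervals of the words of length $j$ ending in $1$. Then $\tau_\omega\in I_j$ if and only if $\omega_j=1$. The set $\bigcup_jP_j\times I_j$ is enumerable, and its section at height $\tau_\omega$ is $\bigcup_{\omega_j=1}P_j$. Apply Theorem 3.2 to this set, and write the resulting linear map as $(\pi,\ell)$.

(b) Put $C_\omega=[-1,1]^m\cap\bigcap_{\omega_j=1}P_j$. Every compact convex subset of the cube is of this form. Let

$$Z=\bigcup_\omega C_\omega\times\{(\tau_\omega,\tau_\omega^2)\},$$

and let $Z_j$ be the union, over the words $\omega$ of length $j$, of the rational polytopes

$$C_\omega\times[\tau_\omega,\tau_\omega+3^{-j}]\times[\tau_\omega^2,(\tau_\omega+3^{-j})^2].$$

The compact sets $Z_j$ decrease to $Z$. By Carathéodory's theorem and compactness, $co\,Z=\bigcap_jco\,Z_j$. So $co\,Z$ is effectively closed.

At a point $(y,t,t')\in Z$, the affine function $t'-2\tau_\omega t+\tau_\omega^2$ equals $(t-\tau_\omega)^2$. Hence $C_\omega\times\{(\tau_\omega,\tau_\omega^2)\}$ is a face of $co\,Z$. By Theorem 3.4, $co\,Z\times\{e\}$ is a face of $V_F$ for a map $F$ of the required kind. ∎

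**Remark 3.7.** In Theorem 3.2 one may take for $S$ a computably enumerable set of integers which is not computable. It follows that, for one fixed $k$, no algorithm decides whether $\Gamma_k$ reaches a given rational affine target. These targets are affine subspaces, whereas the hardness results in [5] concern single points.

**Remark 3.8.** Theorem 3.5 describes the cones $\pi(R_A)$ only up to closure. We have not estimated $k$ or $n_0$, and we do not know whether double integrators suffice in Theorem 3.2.
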